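# Blind at the Boundary: A Cubic Law for Reconstruction-Guided Forecasting of Short-Memory Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasters such as TimeAlign train an autoencoder on the future window and use its code as a teacher. We determine how much predictable signal such a teacher keeps when it has a bottleneck and minimizes squared error. Consider any multichannel stationary series with geometrically decaying autocovariances and a nonsingular spectrum. An optimal linear code of width $k$ at horizon $T$ keeps a fraction $O((k/T)^3)$ of the linearly predictable variance, whereas a *random* code keeps order $k/T$. For sufficiently long windows the exact order is $(k/T)^{2p+1}$, provided the flattest highest spectral peak has finite order $2p$.

For Gaussian series in this class, we obtain ceilings on both guarantees proposed for TimeAlign. Alignment with the linear teacher can certify only $O((k/T)^3)$ nats. With enough independent windows and equal history and horizon lengths, regression on reconstructed targets gains at most a constant factor over the better of least squares and the zero forecast. We also treat rate-limited nonlinear encoders and give an exact limit for scalar series.

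## 1 Introduction

Representations of the target have become a common source of supervision in time series forecasting (TSF). TimeAlign (Hu et al., 2025) learns them in a Reconstruct Branch, which encodes the future window, and aligns a Predict Branch to the result. Two arguments support this design: reconstruction improves generalization, and alignment maximizes a lower bound on mutual information. The first is made in a planted model whose highest-variance target direction is perfectly predictable. *In a stationary series, however, one spectrum determines both the variance of a direction and its predictability.* Three observations suggest that the two conflict.

➊ *Predictability sits at the boundary.* Under short memory, the history informs only the first few steps of the future.

➋ *Reconstruction favors the interior.* A feature in the middle of the window explains neighbors on both sides. At the edge, some of these neighbors lie in the past and earn no reward.

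➌ *The same correlations drive both effects.* Correlation across the boundary makes a feature predictable, and it also makes the feature inefficient for reconstruction.

This leads us to ask: ***how much predictable signal survives optimal reconstruction, and how far can the two guarantees extend to stationary series?***

Our contributions, all for squared-error reconstruction, are the following.

① ***A Sharp Law.*** For every short-memory series (Sec. 3.1), optimal linear teachers keep $O((k/T)^3)$ of the predictable variance. For spectral peaks of finite order we prove matching upper and lower bounds, as well as upper bounds that allow seasonality and inexact training.

② ***Ceilings on Both Guarantees.*** For Gaussian short-memory series, we bound the generalization gain of the estimator analyzed by Hu et al. We also bound the information that a bottlenecked teacher shares with the history.

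③ ***The Role of Memory.*** For scalar series we give an exact limit. Among autocovariances $|j|^{-1-\alpha}$ with $0<\alpha<1$, narrow reconstruction codes beat random codes in order exactly when $\alpha<1/2$.

## 2 Related Works

### 2.1 Target Representations in Forecasting

Jarrett & van der Schaar (2020) prove stability bounds for linear target-embedding autoencoders. Time-o1 (Wang et al., 2025) aligns forecasts along leading principal components of the future window, the code studied here. It is well known that variance and relevance *can* disagree (Box & Tiao, 1977; Clark et al., 2019; Balestriero & LeCun, 2024). Brogat-Motte et al. (2020, Remark 3.1) give a two-dimensional example for output embeddings. Observation ➊ is the subextensivity of predictive information (Bialek et al., 2001). However, these works do not show that disagreement is *forced*. We show this for every short-memory series and find its rate.

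### 2.2 Toeplitz Spectral Theory

The orders of extreme Toeplitz eigenvalues are classical (Kac et al., 1953; Parter, 1961; Serra, 1998). Eigenvector asymptotics are known for scalar simple-loop symbols (Bogoya et al., 2016). A recent preprint (arXiv:2612.41330) treats several maxima and relates dominant eigenvectors to the flattest peaks. In the tridiagonal case, our cubic rate can be read off the classical sine eigenvectors. The general law needs two-sided boundary estimates for matrix symbols that are uniform in $k$ and $T$, which we prove without eigenvalue gaps. Our lower bound adapts the multiplier identity of Rellich (1940). The trace identity behind Theorem 6 is a case of the formula of Helton & Howe (1973).

## 3 Method

### 3.1 Problem Definition

Let $(\xi_t)_{t\in\mathbb Z}$ be a centered, weakly stationary series in $\mathbb R^C$. Put $\Gamma_j=\mathbb E\,\xi_{t+j}\xi_t^\top$ and $f(\theta)=\sum_j\Gamma_je^{ij\theta}$. The history is $X=(\xi_{1-L},\dots,\xi_0)$ and the target is $Y=(\xi_1,\dots,\xi_T)$. Their covariances are $\Sigma_X,\Sigma_Y,\Sigma_{XY}$.

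We say that $\xi$ has **short memory** if

- $\|\Gamma_j\|$ decays geometrically,
- $f(\theta)\succeq mI$ for all $\theta$ and some $m>0$, and
- $\Gamma_j\ne0$ for some $j\ne0$.

This includes every stable, invertible VARMA process with nonsingular innovations, other than white noise.

Let $M=\max_\theta\lambda_{\max}f(\theta)$. Under short memory $f$ is real analytic, so locally it has analytic eigenvalues and orthonormal eigenvectors (Rellich's theorem; Kato, 1966, Ch. II). Hence there are two cases. If $M-\lambda_{\max}f$ vanishes identically, set $p=\infty$. Otherwise it has finitely many zeros $\theta_1,\dots,\theta_J$, near which it is comparable to $|\theta-\theta_i|^{2p_i}$ for integers $p_i\ge1$. Then set $p=\max_ip_i$. Ordinary quadratic peaks give $p=1$.

Positive constants $c,K,T_0$, and those implicit in $\asymp$, depend only on the law of the series. They may change between lines.

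### 3.2 Reconstruct Branch

A **width-$k$ teacher**, $1\le k\le CT$, minimizes $\mathbb E\|Y-\hat Y_{\rm recon}\|^2$ among linear autoencoders with $k$ latent coordinates. By the Eckart–Young theorem, $\hat Y_{\rm recon}=PY$, where $P$ projects onto $k$ leading eigenvectors of $\Sigma_Y$. Ties may be broken arbitrarily. We identify the code $H_y$ with $PY$ and write $\rho=k/T$.

### 3.3 Predict Branch

The optimal linear forecast is $\mathcal M_*X$, where $\mathcal M_*=\Sigma_{YX}\Sigma_X^{-1}$. For an orthogonal projection $P$, define

$$\mathcal V(P)=\mathbb E\|P\mathcal M_*X\|^2,\qquad \mathcal N(P)=\|\Sigma_{XY}P\|_F^2 .$$

The **retained predictable variance** $\mathcal V(P)$ is the largest improvement over the zero forecast achievable by a linear forecast with values in the range of $P$. Errors are summed over the horizon. Since $mI\preceq\Sigma_X\preceq MI$,

$$\mathcal N(P)/M\le\mathcal V(P)\le\mathcal N(P)/m.\tag{1}$$

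Under short memory, $\mathcal V(I)\asymp1$ for $T\ge T_0$. A uniformly random rank-$k$ projection has $\mathbb E\,\mathcal V(P)=\frac{k}{CT}\mathcal V(I)$.

## 4 Theoretical Analysis

### 4.1 Narrow reconstruction codes keep less than random codes

**Theorem 1 (Cubic law).** *Let $\xi$ have short memory. For all $L,T,k$, every width-$k$ teacher satisfies $\mathcal V(P)\le K\rho^3$. More precisely:*

*(a) If $p<\infty$, then*
$$c\rho^{2p+1}\le\mathcal V(P)\le K\rho^{2p+1},$$
*where the upper bound always holds and the lower bound holds for $L,T\ge T_0$.*

*(b) If $p=\infty$, then $\mathcal V(P)\le K_r\rho^r$ for every integer $r\ge1$.*

The proof is in Appendix A. To keep half of the predictable variance, a teacher therefore needs width at least $cT$. In contrast, copying the first $s$ steps loses at most $Ke^{-cs}$ at any horizon.

**Proposition 2.** *Let $\xi$ have short memory and $p<\infty$.*

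*(a) If a rank-$k$ orthogonal projection $P'$ has total reconstruction error within $\delta$ of the optimum, then $\mathcal V(P')\le K(\rho^{2p+1}+\delta)$.*

*(b) Add to $\xi$ an uncorrelated stationary sum of finitely many sinusoids with centered random amplitudes. Let $S$ be its future window, and let $r$ be the rank of $\operatorname{Cov}(S)$ for large $T$. For $T\ge T_0$ and $k\ge r$, every width-$k$ teacher $P$ for $Y+S$ satisfies*
$$\mathbb E\|S-PS\|^2\le K/T,\qquad\mathcal V(P)\le K(\rho^{2p+1}+1/T),$$
*where $\mathcal V$ still refers to the aperiodic part $\xi$.*

See Appendix B for the proof. Hu et al. motivate reconstruction as a remedy for forecasts that merely repeat periodic patterns. By (b), a narrow teacher at a long horizon keeps those patterns and almost none of the aperiodic predictable signal.

### 4.2 The generalization gain is bounded

Following Hu et al., take $n$ independent copies of $(X,Y)$ with $L=T$, and put $d=CT$. Let $\mathcal M_1$ be the least-squares estimator. Let $\hat P_k$ project onto $k$ leading eigenvectors of the targets' sample second-moment matrix. Regression on the reconstructed targets gives $\mathcal M_2=\hat P_k\mathcal M_1$. For $k=1$, Hu et al. argue in their planted model that $\|\mathcal M_2-\mathcal M_*\|_F\ll\|\mathcal M_1-\mathcal M_*\|_F$.

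**Theorem 3.** *Let $\xi$ be Gaussian with short memory, $d\ge K$ and $n\ge Kd$. With probability at least $1-Ke^{-cd}$, simultaneously for all $k$,*
$$\frac{\|\mathcal M_2-\mathcal M_*\|_F}{\|\mathcal M_*\|_F}\ \ge\ c\,\min\left\{1,\ \frac{\|\mathcal M_1-\mathcal M_*\|_F}{\|\mathcal M_*\|_F}\right\}.$$
*If $\xi$ is a vector autoregression of fixed order $q$, then on the same event the best rank-$Cq$ approximation of $\mathcal M_1$ has Frobenius error at most $Kd^{-1/2}\|\mathcal M_1-\mathcal M_*\|_F$.*

The proof is in Appendix C. For autoregressions with $n\ge d^2$, supervised rank reduction thus gains a factor of order $\sqrt d$. Reconstruction gains at most a constant, even when an oracle chooses the width.

### 4.3 Alignment can certify little information

**Theorem 4.** *Let $\xi$ be Gaussian with short memory.*

*(a) Every width-$k$ teacher has $I(X;H_y)\asymp\mathcal V(P)$. Hence $I(H_x;H_y)\le K\rho^3$ for every representation $H_x$ of the history.*

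*(b) Let $p<\infty$, $L,T\ge T_0$ and $1\le R\le T$. Let $Z$ minimize $\mathbb E\|Y-\mathbb E[Y|Z]\|^2$ among all codes of $Y$, possibly nonlinear and randomized, with $I(Y;Z)\le R$. Then*
$$I(X;Z)\asymp(R/T)^{(4p+1)/(2p+1)}\le(R/T)^{5/3}.$$

An InfoNCE objective whose critic sees the target only through $H_y$ is a lower bound on $I(H_x;H_y)$. By (a) it can certify at most $K\rho^3$ nats, although $I(Y;H_x)$ itself may be of order one. By Pinsker's inequality, replacing $H_y$ with an independent copy changes the expectation of any $[0,1]$-valued alignment loss by at most $K\rho^{3/2}$.

A weaker statement holds for nonlinear codes without Gaussianity.

**Proposition 5.** *Let $\xi$ be strictly stationary, with $\mathbb E\exp(\sum_ta_t^\top\xi_t)\le\exp(\sigma^2\|a\|^2/2)$ for all finitely supported $a$. Fix $L$ and $N$. For each $T$, let $Z_T$ be a squared-error optimal quantizer of $Y$ with at most $N$ values. Then*
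$$\sum_{T\ge1}\mathbb E\big\|\mathbb E[X|Z_T]\big\|^2\le2\sigma^2L\log N .$$

By Bessel's inequality, the $T$-th term bounds $\|\operatorname{Cov}(X,\psi(Z_T))\|_F^2$ for all whitened features $\psi$. These codes therefore cannot sustain the order $1/T$ of a random projection. Both results are proved in Appendix D.

### 4.4 An exact limit locates the memory threshold

Let $C=1$ and $\gamma_j=\Gamma_j$. Write $\Lambda f$ for the Fourier series $\sum_j|j|\gamma_je^{ij\theta}$. For continuous $f$ and $0<\rho<1$, let $\lambda_\rho$ be the unique level with $|\{f>\lambda_\rho\}|\le2\pi\rho\le|\{f\ge\lambda_\rho\}|$.

**Theorem 6.** *In place of short memory, assume $\sum_j|\gamma_j|<\infty$ and $\Lambda f\in L^1$. As $L,T\to\infty$ with $k/T\to\rho\in(0,1)$, width-$k$ teachers satisfy*
$$\mathcal N(P)\to\mathcal N_\infty(\rho)=\frac1{4\pi}\int_{-\pi}^{\pi}(f-\lambda_\rho)_+\,\Lambda f\,d\theta .$$
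*As $\rho\to0$:*

*(a) If $\sum_jj^2\gamma_j^2<\infty$, then $\mathcal N_\infty(\rho)=o(\rho)$.*

*(b) If $\gamma_j=|j|^{-1-\alpha}$ for $j\ne0$, with $0<\alpha<1$, then $\mathcal N_\infty(\rho)\asymp\rho^{2\alpha}$.*

The proof is in Appendix E. Random codes give order $\rho$, so the crossover in (b) occurs at decay $|j|^{-3/2}$. When $\min f>0$, Eq. 1 transfers these orders to $\mathcal V$.

## 5 Example

Consider a scalar MA(1) series with $\gamma_1>0$. Only $\xi_1$ is linearly predictable, and $\Sigma_Y$ is tridiagonal with sine eigenvectors. Hence
$$\frac{\mathcal V(P)}{\mathcal V(I)}=P_{11}=\frac2{T+1}\sum_{j=1}^k\sin^2\frac{\pi j}{T+1}\ \longrightarrow\ \rho-\frac{\sin2\pi\rho}{2\pi}=\frac{2\pi^2}{3}\rho^3+O(\rho^5),$$
in agreement with Theorems 1 and 6.

| Width $k$ | 1 | 8 | 32 | 128 |
|---|---|---|---|---|
| Optimal reconstruction | $5.3\times10^{-8}$ | $1.1\times10^{-5}$ | $6.0\times10^{-4}$ | 0.035 |
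| Random projection (mean) | 0.0014 | 0.011 | 0.044 | 0.18 |
| First $k$ steps | 1 | 1 | 1 | 1 |

*Table 1: Fraction of predictable variance kept at $T=720$, evaluated from the formulas.*

## 6 Conclusion

On short-memory series, optimal linear reconstruction through a narrow bottleneck suppresses the part of the future that the past predicts. It keeps at most a cubic fraction, and quadratic spectral peaks attain this order.

The results concern stationary series and bottlenecked teachers trained on squared error alone. The constants can be large for very persistent series. The implemented TimeAlign uses absolute error, and some of its configurations have no bottleneck, so our theorems do not dispute its measured gains. They show that target compression, the mechanism in its generalization analysis, yields at most a constant-factor gain in the setting of Theorem 3.

## 7 Reproducibility Statement

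No data or simulations are used. All proofs follow the references.

## A The Cubic Law

Identify a $\mathbb C^C$-valued sequence with $u(z)=\sum_tu_tz^t$, where $z=e^{i\theta}$. Its $\ell^2$ norm equals its norm in $L^2(d\theta/2\pi)$. Matrix functions act by multiplication. A *coordinate vector at time $t$* is $z^t$ times a standard basis vector. Let $\chi,\chi_-,\chi_+,\chi_X$ restrict a sequence to the times $[1,T]$, $(-\infty,0]$, $(T,\infty)$ and $[1-L,0]$, respectively.

Put $g=MI-f\succeq0$ and $G=\chi g\chi$, so that $G=MI-\Sigma_Y$ on the window. Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues there. Choose orthonormal eigenvectors $u_j$ so that $P$ projects onto $u_1,\dots,u_k$.

Every orthogonal projection $P'$ within the window satisfies
$$\mathcal N(P')=\|\chi_XgP'\|_F^2\le K\|P'GP'\|^{1/2}.\tag{2}$$
Indeed, for a coordinate vector $e$ at time $1-s\le0$, the quantity $\|P'ge\|^2$ is at most $M\|P'GP'\|$ and also at most $K\exp(-cs)$. Take the geometric mean and sum over $e$.

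### A.1 Eigenvalues and factorization

The first two lemmas are of classical type. We prove them in the form needed here.

**Lemma A.1.** *For each integer $1\le r\le p$, we have $\mu_k\le K_r\rho^{2r}$. If $p<\infty$, then $\sum_{j\le k}\mu_j\ge ck\rho^{2p}$, and hence $\mu_k\asymp\rho^{2p}$.*

*Proof.* For the upper bound we may assume that $\rho$ is small, since $\mu_k\le M$. Near some point $\zeta$ of the circle, $g$ has an analytic unit eigenvector with eigenvalue $O(|z-\zeta|^{2r})$. Let $\alpha(z)$ be its Taylor polynomial of degree $r-1$ at $\zeta$. On the whole circle,
$$\|g^{1/2}\alpha(z)\|\le K_r|z-\zeta|^r,\qquad\|\alpha(z)-\alpha(\zeta)\|\le K_r|z-\zeta| .$$

Fix a nonzero smooth bump $\beta$ supported in $(0,1)$, and let $\ell=\lfloor T/(2k)\rfloor$. Let $\phi$ range over the span of the $k$ disjointly supported sequences $t\mapsto\beta(t/\ell-i)$, $0\le i<k$. Taking finite differences gives $\|(1-z)^j\phi\|\le K_r\ell^{-j}\|\phi\|$ for $j\le r$. For large $\ell$, the sequence $u=\alpha(z)\phi(\bar\zeta z)$ is therefore supported in the window and satisfies
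$$\|u\|\ge\|\phi\|/2,\qquad\langle u,Gu\rangle\le K_r\ell^{-2r}\|\phi\|^2 .$$
The min–max principle gives the upper bound.

The lower bound follows the argument of Li & Yau (1983). The function $\sum_{j\le k}\|u_j(z)\|^2$ has mean $k$ and is at most $CT$, by Bessel's inequality. For small $c$, the set $\{\lambda_{\min}g<c\rho^{2p}\}$ has normalized measure at most $\rho/(2C)$. So mass at least $k/2$ lies outside this set, and $\sum_{j\le k}\langle u_j,gu_j\rangle\ge ck\rho^{2p}/2$. ∎

Eq. 1, Eq. 2 and Lemma A.1 prove Theorem 1(b). For the rest of this appendix let $p<\infty$. Put $\zeta_j=\exp(i\theta_j)$ and $q(z)=\prod_{j\le J}(1-\bar\zeta_jz)^p$.

**Lemma A.2.** *On the circle, $g=h^*h$, where $h$ and $qh^{-1}$ are analytic in a disc of radius greater than one. The $j$-th Taylor coefficient of $h^{-1}$ is $O((1+j)^{p-1})$.*

*Proof.* The function $g$ is bounded and $\log\det g$ is integrable. By Wiener & Masani (1957), $g=h^*h$ with $h$ bounded and analytic in the unit disc and $\det h$ outer. On the circle $\|h^{-1}\|^2=1/\lambda_{\min}g$, so $qh^{-1}$ is bounded there. Its entries are bounded analytic functions divided by an outer function. By Smirnov's maximum principle (Duren, 1970, Ch. 2), they are bounded and analytic in the disc.

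Now $qh^*=g\cdot qh^{-1}$. The left side has no Fourier coefficients above $\deg q$, and the negative coefficients of the right side decay geometrically. Thus $qh^*$ is real analytic. Since $h^*$ is bounded, it is real analytic too, so $h$ extends to a larger disc. There $qh^{-1}$ is meromorphic, with no poles in the closed unit disc. Finally, partial fractions show that $1/q$ has coefficients $O((1+j)^{p-1})$. The same then holds for $h^{-1}=q^{-1}(qh^{-1})$. ∎

### A.2 The upper bound

Write $\varepsilon=\rho^{p+1/2}$.

**Lemma A.3 (Boundary suppression).** *If $e$ is a coordinate vector at time $t$ or $T+1-t$, with $1\le t\le T$, then $\|Pe\|\le Kt^{p+1/2}\varepsilon$.*

*Proof.* By time reversal it suffices to treat time $t$. The claim is trivial when $t\rho$ is bounded below, so assume that $t\le T/2$ and $\rho$ is small. Set
$$\ell=\Big\lfloor\frac1{4Jp\rho}\Big\rfloor,\qquad\kappa(z)=\frac1\ell\sum_{j=1}^\ell z^j,\qquad\omega(z)=\prod_{j\le J}\big(1-\kappa(\bar\zeta_jz)\big)^p .$$
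Then $\deg\omega\le T/4$, and $\omega/q$ is a polynomial. We have $\|\kappa\|^2=1/\ell$. On the circle, $|\kappa|\le1$ and $|1-\kappa(z)|\le\min(2,\ell|1-z|)$. Consequently
$$\|1-\omega\|^2\le K/\ell,\qquad\|\omega/q\|^2\le K\ell^{2p-1}.$$

Define the test sequence $v=\omega h^{-1}e=(\omega/q)(qh^{-1})e$. By Lemma A.2 it is supported on positive times, satisfies $\|v\|^2\le K\ell^{2p-1}$, and decays geometrically after time $3T/4$. In particular, $\chi_+v$ has $\ell^1$ norm at most $K\exp(-cT)$. Since $gv=h^*\omega e$,
$$Ph^*e=Ph^*(1-\omega)e+PG\chi v+Pg\chi_+v .\tag{3}$$
Here $\|Ph^*\|^2=\|PGP\|=\mu_k$. Because $P$ is spanned by eigenvectors, we also have $\|PG\|=\mu_k$. Lemma A.1 and $\rho\ge1/T$ give
$$\|Ph^*e\|\le K\big(\sqrt{\mu_k/\ell}+\mu_k\ell^{p-1/2}+\exp(-cT)\big)\le K\varepsilon .$$

Thus every unit vector $u$ in the range of $P$ has $\|(hu)_s\|\le K\varepsilon$ for $1\le s\le T/2$. Multiplying power series gives $u_t=\sum_{s=1}^t(h^{-1})_{t-s}(hu)_s$. Hence $\|u_t\|\le Kt^p\varepsilon$. ∎

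Let $a$ be a fixed smooth matrix function, so that its Fourier coefficients decay faster than any power. Let $e$ be a coordinate vector at time $1-s$ or $T+s$, with $s\ge1$. Lemma A.3 gives
$$\|Pa^*e\|\le K_a\sum_{t\ge1}(s+t)^{-p-4}t^{p+1/2}\varepsilon\le K_as^{-2}\varepsilon .\tag{4}$$
Taking $a=g$ and summing squares yields $\|\chi_\pm gP\|_F\le K\varepsilon$. With Eq. 1, this is the upper bound of Theorem 1(a).

### A.3 The lower bound

Near each $\theta_j$, write $g=UDU^*$ with $U$ unitary, $D$ diagonal, and both analytic. Primes denote $\theta$-derivatives. Choose a smooth real function $b$ and a smooth skew-Hermitian function $\Omega$ on the circle such that, near each $\theta_j$,
$$b=\theta-\theta_j,\qquad\Omega=-bU'U^* .$$
Let $x=-i\partial_\theta-T$, which multiplies the coefficient at time $t$ by $t-T$. Put $A=ibx+\Omega$. Then $[A,g]=bg'+[\Omega,g]$, which equals $U(bD')U^*$ near $\theta_j$.

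A diagonal entry $D_{ll}$ that vanishes at $\theta_j$ does so to order at least two, so $bD_{ll}'\ge D_{ll}$ nearby. The other entries are bounded below, as is $g$ away from the points $\theta_j$. Hence for some $K_1$,
$$[A,g]\succeq g-K_1g^2\quad\text{on the whole circle.}$$

Let $w_j=(g-\mu_j)u_j=(\chi_-+\chi_+)gu_j$. Then $\|gu_j\|^2=\mu_j^2+\|w_j\|^2$ and $\sum_{j\le k}\|w_j\|^2\le K\varepsilon^2$. Choose $\rho_1\in(0,1)$ so that $K_1\mu_k\le1/2$ whenever $\rho\le\rho_1$. For such $\rho$, Lemma A.1 gives
$$\sum_{j\le k}\langle u_j,[A,g]u_j\rangle\ge\tfrac12\sum_{j\le k}\mu_j-K\varepsilon^2\ge(cT-K)\varepsilon^2 .\tag{5}$$

On the other hand, $[A,g]=[A,g-\mu_j]$, so
$$\langle u_j,[A,g]u_j\rangle=\langle A^*u_j,w_j\rangle-\langle w_j,Au_j\rangle .$$
This involves only times outside the window. Both $A=ixb-b'+\Omega$ and $A^*=-ixb+\Omega^*$ equal $\pm ixb$ plus a smooth function. At time $T+s$ we have $|x|=s$, and at time $1-s$ we have $|x|\le Ts$. Eq. 4 therefore gives
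$$\|\chi_+AP\|_F\le K\varepsilon,\qquad\|\chi_-AP\|_F\le KT\varepsilon,$$
and likewise for $A^*$. By Cauchy–Schwarz,
$$\sum_{j\le k}\langle u_j,[A,g]u_j\rangle\le KT\varepsilon\,\|\chi_-gP\|_F+K\varepsilon^2 .\tag{6}$$

For $T\ge T_0$, Eqs. 5 and 6 force $\|\chi_-gP\|_F^2\ge c\varepsilon^2$. By Eq. 4, times before $1-L$ contribute at most $KL^{-3}\varepsilon^2$ to this quantity. So $\mathcal N(P)\ge c\varepsilon^2$ for $L\ge T_0$.

If $\rho>\rho_1$, then $P$ dominates the teacher of width $\lfloor\rho_1T\rfloor$, so $\mathcal N(P)\ge c$. This suffices because $\rho\le C$. Eq. 1 completes the proof of Theorem 1. ∎

## B Inexact Training and Seasonality

*Proof of Proposition 2(a).* Let $Q$ be the spectral projection of $G$ onto $[0,2\mu_k]$. By Lemma A.1 it is a teacher of width at most $Kk$, so $\mathcal N(Q)\le K\rho^{2p+1}$. The excess reconstruction error of $P'$ equals
$$\operatorname{tr}P'(G-\mu_k)+\operatorname{tr}(\mu_k-G)_+\ \ge\ \operatorname{tr}P'(G-\mu_k)_+ .$$
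Since $g^2\preceq Mg$ and $(I-Q)G\preceq2(G-\mu_k)_+$, we obtain $\|g(I-Q)P'\|_F^2\le2M\delta$. Splitting $P'=QP'+(I-Q)P'$ gives $\mathcal N(P')\le2\mathcal N(Q)+4M\delta$. ∎

*Proof of Proposition 2(b).* Write $\Delta=\operatorname{Cov}(S)=WW^*$. The $r$ columns of $W$ have the form $(a\exp(-i\nu t))_{t\le T}$, where the nonzero vectors $a$ attached to a common frequency $\nu$ are orthogonal. The matrix $W^*W/T$ has a positive definite limit, so the nonzero eigenvalues of $\Delta$ are of order $T$. Let $Q$ now project onto the range of $\Delta$. Split $P=P_1+P_2$, where $P_1$ belongs to the top $r$ eigenvalues of $\Sigma_Y+\Delta$.

A unit eigenvector $u$ belonging to $P_1$ has eigenvalue $\lambda\ge cT$ and satisfies $\lambda(I-Q)u=(I-Q)\Sigma_Yu$. Thus $\|(I-Q)u\|\le K/T$. The entries of $Qu$ are $O(T^{-1/2})$. Hence $\|P_1e\|^2\le K/T$ for every coordinate vector $e$.

By Weyl's inequalities, the remaining eigenvalues are at most $M$. A unit vector $u$ in the span of their eigenvectors therefore has $\|\Delta u\|\le2M$, and so
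$$\langle u,\Delta u\rangle\le\|\Delta u\|^2/(cT)\le K/T .$$
Since $\Delta$ has rank $r$, this proves $\mathbb E\|S-PS\|^2\le K/T$. The eigenvalues belonging to $P_2$ lie in $[M-\mu_k,M]$. Therefore
$$\|P_2(G-\Delta)\|\le\mu_k,\qquad\|P_2h^*\|^2\le\mu_k+K/T .$$

Repeat the proof of Lemma A.3 with $\omega$ multiplied by $\prod_\nu\big(1-\kappa(\exp(-i\nu)z)\big)$. Reduce $\ell$ by a constant factor to keep $\deg\omega\le T/4$. The bounds on $1-\omega$ and $v$ persist. Now $v$ vanishes at each seasonal frequency, so $\|\Delta\chi v\|\le K\exp(-cT)$. Eq. 3, with $P_2$ in place of $P$, gives
$$\|P_2h^*e\|^2\le K\big((\mu_k+1/T)/\ell+\mu_k^2\ell^{2p-1}+\exp(-cT)\big)\le K(\rho^{2p+1}+1/T).$$
As in that lemma, $\|Pe\|^2\le Kt^{2p+1}(\rho^{2p+1}+1/T)$ at every time $t$. Summing as in Eq. 4 finishes the proof. ∎

## C The Generalization Ceiling

We use the following bound of Davidson & Szarek (2001). The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

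Fix a small $\delta\le m/2$. For $n\ge Kd$, the sample second-moment matrices $\hat\Sigma_X,\hat\Sigma_Y$ are within $\delta$ of $\Sigma_X,\Sigma_Y$ in operator norm, with probability at least $1-Ke^{-cd}$. With $E=\mathcal M_1-\mathcal M_*$,
$$\|\mathcal M_2-\mathcal M_*\|_F^2=\|(I-\hat P_k)\mathcal M_*\|_F^2+\|\hat P_kE\|_F^2 .\tag{7}$$

**Narrow codes.** Weyl's inequality and Lemma A.1 give $\|\hat P_kG\hat P_k\|\le\mu_k+2\delta\le K\rho^2+2\delta$. By Eq. 2,
$$\|\hat P_k\mathcal M_*\|_F^2\le\mathcal N(\hat P_k)/m^2\le K\sqrt{\rho^2+\delta},$$
with $K$ independent of $\delta$. Also $\|\mathcal M_*\|_F^2\ge\mathcal N(I)/M^2\ge c$. We can therefore fix $\delta$ and $\rho_0\in(0,1)$ so that the first term of Eq. 7 is at least $\|\mathcal M_*\|_F^2/2$ for all $k\le\rho_0T$.

**Wide codes.** Conditioning on the histories shows that
$$E=n^{-1/2}\operatorname{Cov}(Y|X)^{1/2}\,W\,\hat\Sigma_X^{-1/2},$$
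where $W$ is a $d\times d$ standard Gaussian matrix. As a Schur complement of the joint covariance, $\operatorname{Cov}(Y|X)$ lies between $mI$ and $MI$.

Let $j=\lfloor\rho_0T/2\rfloor\ge cd$. Apply the singular value bound to $W$ with $t=\sqrt d$, and to its first $d-j$ columns with $t=j/(4\sqrt d)$. With probability at least $1-Ke^{-cd}$, all singular values of $E$ are at most $K\sqrt{d/n}$, and all but $j$ are at least $c\sqrt{d/n}$. For any rank-$k$ projection, $\|\hat P_kE\|_F^2$ is at least the sum of the $k$ smallest squared singular values. So for all $k>\rho_0T$,
$$\|\hat P_kE\|_F^2\ge c(k-j)d/n\ge cd^2/n\ge c\|E\|_F^2 .$$
The two cases prove the first claim of Theorem 3.

For an autoregression of order $q$, the matrix $\mathcal M_*$ has rank at most $Cq$. The best rank-$Cq$ approximation of $\mathcal M_1$ then differs from $\mathcal M_*$ by a matrix of rank at most $2Cq$ and operator norm at most $2\|E\|$. Its Frobenius error is at most $K\sqrt{d/n}\le Kd^{-1/2}\|E\|_F$. ∎

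## D The Information Ceiling

### D.1 Proof of Theorem 4

Let $\lambda_j=M-\mu_j\in[m,M]$. Suppose that $Z$ is a code of $Y$, and that $X$ given $Z$ is Gaussian with a fixed covariance $\Sigma_X-B$. Then $\Sigma_X-B\succeq\operatorname{Cov}(X|Y)\succeq mI$. So the eigenvalues of $\Sigma_X^{-1}B$ lie in $[0,1-m/M]$, and
$$I(X;Z)=-\tfrac12\log\det(I-\Sigma_X^{-1}B)\asymp\operatorname{tr}B .\tag{8}$$
For $Z=PY$ we have $\operatorname{tr}B=\sum_{j\le k}\lambda_j^{-1}\|\Sigma_{XY}u_j\|^2\asymp\mathcal N(P)$. Theorem 1 and data processing give (a).

For (b), we first recall reverse water-filling (Cover & Thomas, 2006, Ch. 10), including its equality case. Define $\tau$ by $\frac12\sum_j\log_+(\lambda_j/\tau)=R$. In the basis $(u_j)$, put $D_*=\operatorname{diag}(\min(\lambda_j,\tau))$. A Gaussian channel attains rate $R$ and error $\operatorname{tr}D_*$. For any admissible code, let $D=\mathbb E\operatorname{Cov}(Y|Z)\preceq\Sigma_Y$. The Gaussian maximum-entropy bound and Hadamard's inequality give
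$$\operatorname{tr}D+2\tau I(Y;Z)\ \ge\ \sum_j\Big(D_{jj}+\tau\log\frac{\lambda_j}{D_{jj}}\Big)\ \ge\ \operatorname{tr}D_*+2\tau R .$$
An optimal code attains equality throughout. Thus $D=D_*$, and $Y$ given $Z$ is Gaussian with covariance $D_*$.

The residual $X-\Sigma_{XY}\Sigma_Y^{-1}Y$ is independent of $(Y,Z)$. So Eq. 8 applies with $B=\Sigma_{XY}\Sigma_Y^{-1}(\Sigma_Y-D_*)\Sigma_Y^{-1}\Sigma_{YX}$. Since $R\le T$, we have $\tau\ge me^{-2}$. With $\eta=M-\tau$, it follows that
$$R\asymp\sum_j(\eta-\mu_j)_+,\qquad I(X;Z)\asymp\sum_j(\eta-\mu_j)_+\|\Sigma_{XY}u_j\|^2 .$$

Let $k(y)=\#\{j:\mu_j\le y\}$. For $0<y\le M$, Lemma A.1 gives $\lfloor cTy^{1/(2p)}\rfloor\le k(y)\le KTy^{1/(2p)}$. Since $1\le R\le K\eta\,k(\eta)$, we get $T\eta^{1/(2p)}\ge cT^{2p/(2p+1)}$. For $T\ge T_0$, therefore, $k(\eta/2)\asymp k(\eta)\asymp T\eta^{1/(2p)}$.

The weight $(\eta-\mu_j)_+$ lies between $\frac\eta2\mathbf 1\{j\le k(\eta/2)\}$ and $\eta\mathbf 1\{j\le k(\eta)\}$. Applying Theorem 1 at these two widths yields
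$$R/T\asymp\eta^{(2p+1)/(2p)},\qquad I(X;Z)\asymp\eta^{(4p+1)/(2p)} .$$
Eliminating $\eta$ proves (b). ∎

### D.2 Proof of Proposition 5

Let $F(T)$ be the supremum of $\mathbb E\|\mathbb E[Y|Z]\|^2$ over codes with at most $N$ values. It is attained by $Z_T$. Consider a code value of probability $\pi_z>0$ and conditional mean $y_z$. Jensen's inequality gives $\pi_ze^{\langle a,y_z\rangle}\le e^{\sigma^2\|a\|^2/2}$. Taking $a=y_z/\sigma^2$ yields $\|y_z\|^2\le2\sigma^2\log(1/\pi_z)$. Hence $0\le F(T)\le2\sigma^2\log N$.

The quantizer $Z_T$ is also a code for the longer window $(X,Y)$. By stationarity,
$$\mathbb E\|\mathbb E[X|Z_T]\|^2\le F(T+L)-F(T).$$
The sum over $T$ telescopes to at most $L\sup F$. ∎

## E The Exact Limit

For a scalar function $a$ with absolutely summable Fourier coefficients, define $\mathsf T(a)=(a_{s-t})_{s,t\ge1}$, $\mathsf H(a)=(a_{s+t-1})_{s,t\ge1}$ and $\tilde a_j=a_{-j}$. Matrix multiplication gives
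$$\mathsf T(ab)=\mathsf T(a)\mathsf T(b)+\mathsf H(a)\mathsf H(\tilde b),\qquad\mathsf H(ab)=\mathsf H(a)\mathsf T(\tilde b)+\mathsf T(a)\mathsf H(b).$$
Let $H=\mathsf H(f)$. Since $\Lambda f\in L^1$, the sequence $j\gamma_j$ is bounded, so $\|H\|_F^2=\sum_{j\ge1}j\gamma_j^2<\infty$. By induction, $\mathsf H(f^n)$ is Hilbert–Schmidt and $\mathsf T(f)^n-\mathsf T(f^n)$ is trace class.

Take $b_j=\operatorname{sgn}(j)\gamma_j$. For even $a$, the first identity gives $[\mathsf T(a),\mathsf T(b)]=\mathsf H(a)H+H\mathsf H(a)$. In particular $[\mathsf T(f),\mathsf T(b)]=2H^2$. The commutator of a trace class operator with a bounded operator has trace zero. Hence
$$\begin{aligned}2n\operatorname{tr}\big(\mathsf T(f)^{n-1}H^2\big)&=\operatorname{tr}[\mathsf T(f)^n,\mathsf T(b)]=\operatorname{tr}[\mathsf T(f^n),\mathsf T(b)]\\&=2\sum_{j\ge1}j(f^n)_j\gamma_j=\frac1{2\pi}\int f^n\,\Lambda f\,d\theta .\end{aligned}$$

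These moments determine the compactly supported measure $\nu(B)=\operatorname{tr}\big(H\mathbf 1_B(\mathsf T(f))H\big)$. By Fubini's theorem and $\int\Lambda f=0$, it has density $\lambda\mapsto\frac1{4\pi}\int_{f>\lambda}\Lambda f\,d\theta$. So $\nu$ has no atoms, and $\nu((\lambda_\rho,\infty))=\mathcal N_\infty(\rho)$.

After reversing the order of the history, $\Sigma_{XY}$ converges to $H$ in Hilbert–Schmidt norm. Also $\Sigma_Y$ converges strongly and boundedly to $\mathsf T(f)$. Hence the measures $\nu_{L,T}(B)=\operatorname{tr}(\Sigma_{XY}\mathbf 1_B(\Sigma_Y)\Sigma_{YX})$ converge to $\nu$ in moments, and so weakly. By Szegő's theorem, the eigenvalue distribution of $\Sigma_Y$ tends to the law of $f(\theta)$ for uniform $\theta$. Its $k$-th largest eigenvalue $\lambda_k$ therefore tends to $\lambda_\rho$. The limit in Theorem 6 now follows from
$$\nu_{L,T}((\lambda_k,\infty))\le\mathcal N(P)\le\nu_{L,T}([\lambda_k,\infty)).$$

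For (a), both $f'$ and $\Lambda f$ lie in $L^2$. The open set $O=\{f>\lambda_\rho\}$ has length at most $2\pi\rho$. Wirtinger's inequality on each of its arcs gives $\|f-\lambda_\rho\|_{L^2(O)}\le2\rho\|f'\|_{L^2(O)}$. By Cauchy–Schwarz,
$$\mathcal N_\infty(\rho)\le K\rho\,\|f'\|_{L^2(O)}\|\Lambda f\|_{L^2(O)}=o(\rho).$$

For (b), the series $\sum_{j\ge1}j^{-\alpha}\cos j\theta$ and $\sum_{j\ge1}j^{-\alpha}\sin j\theta$ are Fourier series of integrable functions. Each is asymptotic to a positive multiple of $\theta^{\alpha-1}$ as $\theta\downarrow0$ (Zygmund, 1959, Ch. V, §§1–2). Thus $\Lambda f\asymp|\theta|^{\alpha-1}$ and $f(0)-f(\theta)\sim c|\theta|^\alpha$ near the unique maximum $\theta=0$. Consequently
$$\mathcal N_\infty(\rho)\asymp\int_0^{\pi\rho}\big((\pi\rho)^\alpha-\theta^\alpha\big)\theta^{\alpha-1}d\theta\asymp\rho^{2\alpha}.\qquad∎$$
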